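# Scaling the Number Restrictions in the Description Logics SHIQ, SHOQ and SHOIQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiply all numbers in the number restrictions of a knowledge base by a positive integer λ. For which λ is the result satisfiable? We show that the sets of such factors are exactly the ultimately periodic sets for SHOQ, and exactly the ultimately periodic sets closed under taking multiples for SHIQ. Deciding whether some factor works is ExpTime-complete for SHIQ, where linear programming can replace integer feasibility checking. It is NExpTime-complete for SHOQ, already for a single concept with one nominal, and undecidable for SHOIQ. We also classify the problems of whether all factors work and whether all but finitely many do. Models are allowed to be infinite, and the results hold for both unary and binary coding of numbers.

## 1 Introduction

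Description logics (DLs) are the logical basis of the ontology language OWL. The DL SHOIQ extends the basic DL ALC with transitive roles (S), role hierarchies (H), nominals (O), inverse roles (I) and quantified number restrictions (Q). Dropping nominals gives SHIQ, and dropping inverse roles gives SHOQ. Satisfiability of a knowledge base is ExpTime-complete in these two fragments and NExpTime-complete in SHOIQ (see [13, 18] and the references there).

Number restrictions can be handled by integer programming [5, 12]. In the tableau procedure of Nguyen and Golińska-Pilarek for SHOQ [13], each state carries a system of linear constraints, whose variables say how many copies of each successor are used. The numbers of the knowledge base enter these systems as right-hand sides. The authors remark that such systems would be easy to solve over the reals. They also have to add restrictions $\le 1\,r.\{a\}$, because a nominal cannot be copied.

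These two points suggest a question. For a single system, allowing fractional solutions amounts to allowing the right-hand sides to be multiplied by a common factor. What happens if we multiply all numbers of a *knowledge base* by a common factor? The bounds that come from nominals do not grow with the others.

We call the set of factors that give a satisfiable knowledge base its *spectrum*. In this paper we determine the spectra of SHIQ and SHOQ, and we classify three decision problems about spectra for all three logics. Table 1 lists the results. The lower bounds for SHOQ need no TBox, only one role name, only one nominal, and no number other than 1. In SHIQ and SHOQ, the least element of a non-empty spectrum is at most doubly exponential, and it can be that large.

| Logic | Spectra | Some factor works | All, or almost all, factors work |
|---|---|---|---|
| SHIQ | the ultimately periodic sets closed under multiples | ExpTime-complete | ExpTime-complete |
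| SHOQ | the ultimately periodic sets | NExpTime-complete | coNExpTime-complete |
| SHOIQ | not always ultimately periodic | undecidable | undecidable |

*Table 1. The results of this paper.*

To our knowledge, scaling has not been studied before. Baader and Sattler [2] introduced number restrictions with numerical variables. Their variables are bound inside concepts and may take different values at different elements, whereas our factor is a single global number.

The closest work is that of Baader, Bednarczyk and Rudolph [1]. Their logic, interpreted over finite models, compares numbers of successors with cardinalities of concepts. It is NExpTime-complete, and undecidable with inverse roles. The cardinality of a fresh concept name can serve as our factor, so their result gives a NExpTime upper bound for the existence of a factor in the case of finite models and empty RBoxes. Their lower bounds use global cardinality constraints, which our logics lack. Manière and Przybyłko [9] study spectra in a different sense, namely the possible answers to a counting query over a fixed knowledge base. Analogues of our three problems have been studied for Presburger arithmetic with one parameter [10].

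We use several known ideas. Our constraint systems follow [12, 13], but we place them in an elimination procedure in the style of Pratt [15], whose correctness we prove directly. Solutions of integer programs are viewed as walks in a box, as in [4]. Coding a truth assignment by remainders goes back to Stockmeyer and Meyer [17] and was used with exponentially long parameters in [7]. Comparing cardinalities by padding and multiplying them by counting edges are adapted from [3]. The main new ingredient is a concept of polynomial size that uses one nominal to read the remainder of the factor modulo any of exponentially many numbers.

Section 2 fixes notation and treats integer feasibility with a parameter. Section 3 shows by examples what nominals change. Section 4 gives the constructions and states the theorems, and Section 5 concludes. The proofs for Section 4 are in the Appendix.

## 2 Preliminaries

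### 2.1 Notation and Semantics

A *role* is a role name $r$ or its inverse $r^-$, and $(r^-)^-=r$. An *RBox* $\mathcal R$ is a finite set of axioms $R\sqsubseteq S$ and $R\circ R\sqsubseteq R$. Let $\sqsubseteq_{\mathcal R}$ be the least preorder that contains $(R,S)$ and $(R^-,S^-)$ for every axiom $R\sqsubseteq S$. A role is *transitive* if $\mathcal R$ contains the transitivity axiom for it or for its inverse. A role $S$ is *simple* if there is no transitive $T\sqsubseteq_{\mathcal R}S$.

Concepts of SHOIQ are given by the following grammar, where $A$ is a concept name, $a$ is an individual name, $n\in\mathbb N=\{0,1,\dots\}$ and $S$ is simple:

$$C,D::=\top\mid A\mid\{a\}\mid\neg C\mid C\sqcap D\mid\exists R.C\mid{\ge}n\,S.C\mid{\le}n\,S.C .$$

We use $\bot$, $\sqcup$, $\to$, $\forall R.C$ and ${=}n\,S.C$ as the usual abbreviations. We write $\mathit{Disj}(C_1,\dots,C_k)$ for the conjunction of all $\neg(C_i\sqcap C_j)$ with $i<j$.

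A *TBox* $\mathcal T$ is a finite set of axioms $C\sqsubseteq D$, each identified with the concept $C\to D$. An *ABox* $\mathcal A$ is a finite set of assertions $a:C$, $r(a,b)$ and $a\not\doteq b$. We assume without loss of generality that it is non-empty. A *knowledge base* is a triple $KB=\langle\mathcal R,\mathcal T,\mathcal A\rangle$. Its *size* $N$ is its length in bits, with numbers in binary. The logics ALCQ, ALCOQ and ALCOIQ have empty RBoxes and only the features indicated by their names.

The semantics is standard. Interpretations may be infinite, and different names may denote the same element. We write $\#(d,R,C)$ for the number of $R$-successors of $d$ that belong to $C$ in the interpretation at hand. Thus $d$ satisfies ${\ge}n\,S.C$ iff $\#(d,S,C)\ge n$, and similarly for $\le$.

**Definition 2.1.** For an integer $\lambda\ge1$, let $\lambda C$ and $\lambda KB$ be obtained from $C$ and $KB$ by replacing the number $n$ of every number restriction by $\lambda n$. The *spectrum* of $KB$ is

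$$\mathit{Spec}(KB)=\{\lambda\ge1\mid\lambda KB\text{ is satisfiable}\}.$$

For a concept, let $\mathit{Spec}(C)=\mathit{Spec}(\langle\emptyset,\emptyset,\{a:C\}\rangle)$, where $a$ is fresh. The problems SOME, ALL and ALMOST-ALL ask whether the spectrum of a given knowledge base contains some, all, or all but finitely many positive integers. □

Scaling is a syntactic operation. It changes ${\ge}1\,r.A$, but it leaves $\exists r.A$ unchanged, just as it leaves $\neg({\le}0\,r.A)$ unchanged.

A set $X$ of positive integers is *ultimately periodic* if there are $\Theta,P\ge1$ such that $\lambda\in X\Leftrightarrow\lambda+P\in X$ for all $\lambda\ge\Theta$.

### 2.2 An Integer Feasibility Problem with a Parameter

We add a parameter to the feasibility problem of [12, 13]. Let $\Sigma(\lambda)$ be a system

$$\sum_{j=1}^m a_{i,j}\,x_j\ \bowtie_i\ b_i\lambda+c_i\qquad(1\le i\le l),$$

where $l\geq 1$, $a_{i,j}\in\{0,1\}$, $\bowtie_i\in\{\le,<,\ge,>\}$ and $b_i,c_i\in\{0,\dots,\beta\}$. It is *feasible* if it has a solution in $\mathbb N$.

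**Lemma 2.2.** *Let $H\ge(2(m+l+2\beta+1)+1)^l$ be an integer, and let $P=H!$ and $\Theta=H^2P$.*

1. *For $\lambda\ge\Theta$, $\Sigma(\lambda)$ is feasible iff $\Sigma(\lambda+P)$ is feasible.*
2. *For $\lambda\ge1$, feasibility of $\Sigma(\lambda)$ can be decided in time polynomial in $H$ and $\log\lambda$.*

*Proof.* Make the strict inequalities non-strict by changing $c_i$ by one, and add slack variables. The system becomes $\sum_{j=0}^{m+l}x_jv_j=c$ with $x_0=\lambda$. In the maximum norm, $\|v_0\|\le\beta$, $\|v_j\|\le1$ for $j\ge1$, and $\|c\|\le\beta+1$.

Consider the graph whose vertices are the points of $\mathbb Z^l$ of norm at most $m+l+2\beta+1$. There are at most $H$ of them. Its edges are $z\to z+v_j$, of length 1 if $j=0$ and of length 0 otherwise. We claim that $\Sigma(\lambda)$ is feasible iff there is a walk of length $\lambda$ from $0$ to $c$.

A walk gives a solution by counting its steps. Conversely, given a solution, schedule the $k$-th use of $v_j$ at time $k/x_j$, for $1\le k\le x_j$, and break ties arbitrarily. After a step at time $\tau$, each $v_j$ has been used between $\tau x_j-1$ and $\tau x_j$ times. The current point is therefore within distance $m+l+\beta$ of $\tau c$, so it is a vertex. This proves the claim.

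For (2), compute the Boolean matrix of walks of length 1 and raise it to the power $\lambda$ by repeated squaring.

For (1), note that every walk of length $H$ contains a closed subwalk of length between 1 and $H$. A walk of length at least $\Theta$ thus contains $HP$ non-overlapping such subwalks. At least $P$ of them have the same length $k$. Repeating or deleting $P/k$ of these increases or decreases the length of the walk by $P$. □

## 3 The Cloning Argument and Its Limits

Without nominals, a model can be scaled together with the knowledge base.

**Lemma 3.1.** *If $KB$ is in SHIQ and $\lambda\in\mathit{Spec}(KB)$, then $k\lambda\in\mathit{Spec}(KB)$ for all $k\ge1$.*

*Proof.* Let $\mathcal I$ be a model of $\lambda KB$. Define $\mathcal J$ on $\Delta^{\mathcal I}\times\{1,\dots,k\}$ by evaluating concept names and role names on first components, and let $a^{\mathcal J}=(a^{\mathcal I},1)$. Role axioms, role assertions and inequalities are preserved. All numbers of successors and predecessors are multiplied by $k$. By induction on $C$, we have $(d,i)\in(kC)^{\mathcal J}$ iff $d\in C^{\mathcal I}$. Hence $\mathcal J$ is a model of $(k\lambda)KB$. □

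**Example 3.2.** Consider the concept

$$\forall r.\mathit{Disj}(A_1,A_2,A_3)\sqcap{=}1\,r.(A_1\sqcup A_2)\sqcap{=}1\,r.(A_2\sqcup A_3)\sqcap{=}1\,r.(A_3\sqcup A_1).$$

Let $x_i$ be the number of successors in $A_i$. After scaling, the concept requires $x_1+x_2=x_2+x_3=x_3+x_1=\lambda$, that is, $x_i=\lambda/2$. Its spectrum is the set of positive even numbers. The concept itself is unsatisfiable, but the fractional solution $x_i=1/2$ shows that some factor works. □

**Example 3.3.** In the previous concept, add $\{o\}$ to the arguments of $\mathit{Disj}$ and replace the last conjunct by

$$\exists r.\{o\}\sqcap{=}1\,r.(A_3\sqcup A_1\sqcup\{o\}).$$

The equations become $x_1+x_2=x_2+x_3=x_3+x_1+1=\lambda$. The spectrum is now the set of odd numbers. This concept is satisfiable, and doubling its numbers makes it unsatisfiable. □

A nominal thus lets a concept require a non-zero remainder of $\lambda$. All elements of a model see the same $\lambda$, so its remainders can serve as a shared memory. We will show that this memory can hold exponentially many bits.

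## 4 Spectra of Knowledge Bases

We first give a procedure that checks a given factor. We then describe the encodings that use a nominal, and finally state the results.

### 4.1 Data Structures and the Elimination Procedure

In this subsection, $KB$ either has no nominals (the *SHIQ case*), or has nominals and no inverse roles (the *SHOQ case*). Let $\mathbf R$ consist of the role names of $KB$ and, in the SHIQ case, their inverses. Let $\mathit{cl}$ be the least set that contains the concepts of $\mathcal T$ and $\mathcal A$, is closed under subconcepts, and contains $\exists T.C$ whenever it contains $\exists R.C$ and $T\sqsubseteq_{\mathcal R}R$. This set is formed from the unscaled knowledge base. Its member $C$ will stand for $\lambda C$.

**Definition 4.1.** A *type* is a set $t$ with $\mathcal T\subseteq t\subseteq\mathit{cl}$ such that, for concepts in $\mathit{cl}$: $\top\in t$; $\neg C\in t$ iff $C\notin t$; and $C\sqcap D\in t$ iff $C,D\in t$.

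A *link* is a triple $w=\langle t,\rho,t'\rangle$, where the *source* $t$ and the *target* $t'$ are types, $\rho\subseteq\mathbf R$ is upward closed under $\sqsubseteq_{\mathcal R}$, and for all $\exists R.C\in\mathit{cl}$:

- **(L1)** if $R\in\rho$ and $C\in t'$, then $\exists R.C\in t$;
- **(L2)** if $T\in\rho$ is transitive, $T\sqsubseteq_{\mathcal R}R$ and $\exists T.C\in t'$, then $\exists R.C\in t$.

In the SHIQ case, the *reverse* $w^-=\langle t',\{R^-\mid R\in\rho\},t\rangle$ must also satisfy these conditions. □

The next notion corresponds to a complex state of [13].

**Definition 4.2.** A *core* consists of a set $K$ of individual names of $KB$, a map $\iota$ from the individual names of $KB$ onto $K$, types $t_d$ for $d\in K$, and links $w_{d,e}=\langle t_d,\rho_{d,e},t_e\rangle$ for $d,e\in K$, such that:

- for $\{a\}\in\mathit{cl}$, we have $\{a\}\in t_d$ iff $\iota(a)=d$;
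- for assertions $a:C$, $r(a,b)$ and $a\not\doteq b$ of $\mathcal A$, we have $C\in t_{\iota(a)}$, $r\in\rho_{\iota(a),\iota(b)}$ and $\iota(a)\ne\iota(b)$, respectively;
- in the SHIQ case, $w_{e,d}=w_{d,e}^-$. □

Let $t$ be a type, $W$ a set of links, and $F$ a multiset of links from $W$ with source $t$. The system $\mathit{ILC}_\lambda(t,W,F)$ has a variable $x_w$ for each $w\in W$ with source $t$. Let

$$\sigma(R,C)=\sum\{x_w\mid w=\langle t,\rho,t'\rangle\in W,\ R\in\rho,\ C\in t'\}.$$

The constraints are:

- **(I1)** for each $({\ge}n\,S.C)\in\mathit{cl}$: $\sigma(S,C)\ge\lambda n$ if this concept is in $t$, and $\sigma(S,C)<\lambda n$ otherwise;
- **(I2)** for each $({\le}n\,S.C)\in\mathit{cl}$: $\sigma(S,C)\le\lambda n$ if this concept is in $t$, and $\sigma(S,C)>\lambda n$ otherwise;
- **(I3)** for each $\exists R.C\in t$: $\sigma(R,C)>0$;
- **(I4)** for each $\{a\}\in\mathit{cl}$: $\sum\{x_w\mid\text{the target of }w\text{ contains }\{a\}\}\le1$;
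- **(I5)** for each $w$ occurring in $F$: $x_w\ge F(w)$, where $F(w)$ is its multiplicity.

The multiset $F$ describes the neighbors that an element already has. For $d\in K$, let $F_d$ be the multiset of the links $w_{d,e}$ with $e\in K$. For a link $w$, let $F_w=\{w^-\}$ in the SHIQ case and $F_w=\emptyset$ in the SHOQ case.

**The procedure $\mathit{Elim}(\lambda)$.** For each core, do the following, making all choices in a fixed order.

1. Let $W$ be the set of all links in which every type that contains a nominal $\{a\}$ equals $t_{\iota(a)}$.
2. While there is $w\in W$, with target $t'$, such that $\mathit{ILC}_\lambda(t',W,F_w)$ is infeasible, delete $w$ from $W$. In the SHIQ case, also delete $w^-$.
3. Accept if, for every $d\in K$, all links of $F_d$ are in $W$ and $\mathit{ILC}_\lambda(t_d,W,F_d)$ is feasible.

Reject if no core leads to acceptance.

In the SHIQ case we also consider the *relaxed procedure*. It is $\mathit{Elim}(1)$ with variables ranging over the non-negative rationals and with (I5) replaced by $x_w>0$. Strict inequalities remain strict. Each of its feasibility tests is a linear programming problem.

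**Lemma 4.3 (Soundness and Completeness).** *For $KB$ in SHIQ or SHOQ, $\mathit{Elim}(\lambda)$ accepts iff $\lambda\in\mathit{Spec}(KB)$.*

Each system used by the procedure has polynomially many constraints and at most exponentially many variables, and its constants are at most $2^N$. Hence there is a fixed polynomial $p$ such that Lemma 2.2 applies to all these systems with

$$H=2^{p(N)},\qquad P=H!,\qquad\Theta=H^2P.$$

We use these values from now on. They have at most exponentially many bits and can be computed in exponential time.

**Lemma 4.4 (Periodicity).** *Let $KB$ be in SHIQ or SHOQ. For $\lambda\ge\Theta$, we have $\lambda\in\mathit{Spec}(KB)$ iff $\lambda+P\in\mathit{Spec}(KB)$. For a given $\lambda\le\Theta+P$, membership in $\mathit{Spec}(KB)$ can be decided in time exponential in $N$.*

### 4.2 Techniques for Computing with a Nominal

**Comparing counts.** Let $C$ and $D$ be Boolean combinations of concept names and nominals, and let $\kappa\ge1$. Define

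$$\mathit{Eq}_\kappa(R,C,D)=\forall R.(Z\to\neg(C\sqcup D))\ \sqcap\ {=}\kappa\,R.(C\sqcup Z)\ \sqcap\ {=}\kappa\,R.(D\sqcup Z).$$

The *padding name* $Z$ is a fresh concept name at each use. We omit $\kappa$ when it is 1. If $d$ satisfies $\lambda\mathit{Eq}_\kappa(R,C,D)$, then

$$\#(d,R,C)=\#(d,R,D)\le\kappa\lambda. \tag{1}$$

Conversely, if both counts equal $v\le\kappa\lambda$, we can satisfy the scaled concept by giving $d$ exactly $\kappa\lambda-v$ successors in $Z$, all outside $C$ and $D$.

**Reading remainders.** Let $h\ge1$. At each element, the concept names $Q_0,\dots,Q_{h-1}$ and $B_0,\dots,B_{h-1}$ give the bits of two numbers $q=\sum_i q_i2^i$ and $c=\sum_i c_i2^i$. Write $A^1=A$, $A^0=\neg A$, $C[1]=C$ and $C[0]=\bot$. Let $\mathit{Res}$ be the conjunction of:

- **(R1)** $\exists r.\{o\}\sqcap\forall r.\mathit{Disj}(\{o\},Y,U_0,\dots,U_h,U'_1,\dots,U'_h)$;
- **(R2)** $(\forall r.\neg U_h)\sqcap({=}1\,r.U_0)$;
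- **(R3)** $\mathit{Eq}(r,U_i,U'_i)$, for $1\le i\le h$;
- **(R4)** $(Q_i^\alpha\sqcap B_i^\gamma)\to\mathit{Eq}(r,\ U_i,\ U_{i+1}\sqcup U'_{i+1}\sqcup Y[\alpha]\sqcup\{o\}[\gamma])$, for $0\le i<h$ and $\alpha,\gamma\in\{0,1\}$.

Let $y$ be the number of successors in $Y$. The concept $\lambda\mathit{Res}$ evaluates $qy+c$ by Horner's rule and requires the result to be $\lambda$. Since $q$ and $c$ are read from the element, one copy of $\mathit{Res}$ can perform exponentially many different tests.

**Lemma 4.5.** *Let $\varphi(\xi,\zeta,q,c)$ be a Boolean circuit, where $\xi,\zeta$ are bit vectors and $q,c$ are $h$-bit numbers. One can construct in polynomial time an ALCOQ concept $C_\varphi$, with one role name, one nominal and no number other than 1, such that*

$$\mathit{Spec}(C_\varphi)=\{\lambda\ge1\mid\exists\xi\,\forall\zeta\,\exists q,c:\ \varphi(\xi,\zeta,q,c)\text{ and }\lambda\in c+q\mathbb N\}.$$

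*If $\varphi$ accepts only inputs with $c=0$, the nominal can be omitted.*

**Multiplying counts.** With inverse roles, a nominal can also control cardinalities in the whole model. Let $\kappa\ge1$. Let $\mathcal E$ be a finite set of equations over unknowns $x_0,\dots,x_n$, each of the form $x_i=1$, $x_i+x_j=x_k$ or $x_i\cdot x_j=x_k$, with $i,j,k$ pairwise different. The ALCOIQ knowledge base $KB_{\mathcal E,\kappa}$ contains, for all $i$ and all $j\ne i$,

$$X_i\sqsubseteq Y_i,\qquad Y_i\sqsubseteq\exists r^-.\{o\},\qquad X_i\sqcap X_j\sqsubseteq\bot,$$

$$o:{=}\kappa\,r.Y_i,\qquad o:{=}1\,r.X_0,\qquad o:\exists r.\{o\}.$$

It also contains:

- for each equation $x_i=1$, the assertion $o:\mathit{Eq}_\kappa(r,X_i,\{o\})$;
- for each equation $x_i+x_j=x_k$, the assertion $o:\mathit{Eq}_\kappa(r,X_i\sqcup X_j,X_k)$;
- for each equation $x_i\cdot x_j=x_k$, the following axioms with a fresh role name $s$:

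$$X_i\sqsubseteq({\ge}\kappa\,s.Y_j)\sqcap\mathit{Eq}_\kappa(s,X_j,X_k),\qquad X_k\sqsubseteq\exists s^-.\{o\}\sqcap\mathit{Eq}_\kappa(s^-,X_i,\{o\}).$$

**Lemma 4.6.** *For $\lambda\ge1$, we have $\lambda\in\mathit{Spec}(KB_{\mathcal E,\kappa})$ iff $\mathcal E$ has a solution in $\{0,\dots,\kappa\lambda\}$ with $x_0=\lambda$.*

### 4.3 Properties of Spectra

The upper bounds below hold for binary coding of numbers, and the lower bounds for unary coding.

**Theorem 4.7 (SHIQ).**

1. *A set of positive integers is the spectrum of a SHIQ knowledge base iff it is ultimately periodic and closed under taking multiples.*
2. *For $KB$ in SHIQ, the answer to SOME, ALL or ALMOST-ALL is positive iff $\mathit{Spec}(KB)$ contains $\Theta$, $1$ or $\Theta+1$, respectively. The three problems are ExpTime-complete.*
3. *For $KB$ in SHIQ, the relaxed procedure accepts iff $\mathit{Spec}(KB)\ne\emptyset$.*

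**Theorem 4.8 (SHOQ).**

1. *A set of positive integers is the spectrum of a SHOQ knowledge base iff it is ultimately periodic.*
2. *For SHOQ, SOME is NExpTime-complete, and ALL and ALMOST-ALL are coNExpTime-complete. The lower bounds hold for single ALCOQ concepts with one role name, one nominal and no number other than 1.*

So, unless ExpTime = NExpTime, no exponential-time relaxation can do for SHOQ what linear programming does for SHIQ.

**Theorem 4.9 (The Least Factor).** *A non-empty spectrum of a SHIQ or SHOQ knowledge base of size $N$ has an element of value at most $2^{2^{\mathrm{poly}(N)}}$. For every $n$, there is an ALCQ concept of size polynomial in $n$ whose spectrum is non-empty and has no element below $2^{2^n}$.*

**Theorem 4.10 (SHOIQ).** *SOME, ALL and ALMOST-ALL are undecidable for ALCOIQ knowledge bases with one nominal, and hence for SHOIQ. The set of positive squares is the spectrum of such a knowledge base.*

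One may also want to scale only some of the numbers. An unscaled restriction can then take the place of the nominal.

**Corollary 4.11.** *Suppose that the input may mark number restrictions as exempt from scaling. Then SOME is NExpTime-complete, and ALL and ALMOST-ALL are coNExpTime-complete. This holds for SHOQ knowledge bases, for SHIQ knowledge bases, and for single ALCQ concepts.*

For comparison, satisfiability of ALCQ concepts without a parameter is PSpace-complete [18].

## 5 Conclusions

SHIQ and SHOQ have the same complexity of satisfiability, but they behave differently under scaling. In SHIQ, models can be cloned, and the existence of a suitable factor is exactly what the linear programming relaxation decides. In SHOQ, one element that cannot be cloned lets a concept read exponentially many remainders of the factor, and the problem becomes NExpTime-complete. With inverse roles as well, that element supports multiplication, and the problem becomes undecidable. We have not treated the restriction of SHIQ to finite models, for which our model construction does not apply.

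## A Appendix: Proofs

### A.1 Soundness and Completeness

*Proof of Lemma 4.3.* Suppose first that $\mathcal I$ is a model of $\lambda KB$. Define

$$\mathit{tp}(d)=\{C\in\mathit{cl}\mid d\in(\lambda C)^{\mathcal I}\},\qquad \mathit{lk}(d,e)=\langle\mathit{tp}(d),\{R\in\mathbf R\mid(d,e)\in R^{\mathcal I}\},\mathit{tp}(e)\rangle.$$

These are types and links. The elements named in $KB$, each identified with one of its names, form a core. Let $W_0$ be the set of all links $\mathit{lk}(d,e)$. For this core, $W_0$ is contained in the initial set $W$. In the SHIQ case it is closed under reversal.

Choose an integer $M$ greater than $|K|$ and greater than all numbers of $\lambda KB$. For an element $d$, let $x^d_w$ be the minimum of $M$ and the number of $e$ with $\mathit{lk}(d,e)=w$. Truncating summands at $M$ does not affect the comparison of a sum with a number below $M$. Hence, for any $W\supseteq W_0$, the vector $x^d$ satisfies (I1)–(I4) for the type $\mathit{tp}(d)$. It satisfies (I5) for $F_w$ whenever $w=\mathit{lk}(e,d)$ for some $e$, and for $F_d$ whenever $d\in K$. Therefore step 2 never deletes a link of $W_0$, and step 3 accepts.

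Conversely, suppose that the procedure accepts with some core and final set $W$. We build a structure in which every element $d$ has a type $\mathit{tp}(d)$ and some ordered pairs carry links. Start with the elements $d\in K$, where $\mathit{tp}(d)=t_d$ and the pair $(d,e)$ carries $w_{d,e}$.

Process the elements in order of creation. For an element $d$, let $F=F_d$ if $d\in K$, and let $F=F_v$ if $d$ was created for the link $v$. Choose a solution $x^d$ of $\mathit{ILC}_\lambda(\mathit{tp}(d),W,F)$. It exists by step 3 or by the termination of step 2. For every $w\in W$ with source $\mathit{tp}(d)$, target $t'$ and $x^d_w>F(w)$, proceed as follows.

- If $t'$ contains no nominal, create $x^d_w-F(w)$ new elements $e$ of type $t'$ for the link $w$. Each pair $(d,e)$ carries $w$. In the SHIQ case, $(e,d)$ carries $w^-$.
- If $t'$ contains $\{a\}$, let $(d,\iota(a))$ carry $w$. Here $t'=t_{\iota(a)}$ by step 1.

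The second item arises only in the SHOQ case. It does not arise for $d\in K$: the multiset $F_d$ already contains a link whose target contains $\{a\}$, so (I4) and (I5) force $x^d_w=F_d(w)$ for all such links. For $d\notin K$, constraint (I4) shows that $x^d_w=1$ and that no other link is assigned to $(d,\iota(a))$.

Thus every pair carries at most one link, and for all $d$ and all $w\in W$ with source $\mathit{tp}(d)$,

$$\text{exactly }x^d_w\text{ pairs }(d,e)\text{ carry }w. \tag{2}$$

Let $\rho(d,e)$ be the set of roles of the link carried by $(d,e)$, or $\emptyset$ if there is none. A *$T$-path* is a sequence $d_0,\dots,d_k$ with $k\ge1$ and $T\in\rho(d_{i-1},d_i)$ for all $i$.

Define $\mathcal I$ by $a^{\mathcal I}=\iota(a)$ and $A^{\mathcal I}=\{d\mid A\in\mathit{tp}(d)\}$. For $R\in\mathbf R$, let $(d,e)\in R^{\mathcal I}$ iff $R\in\rho(d,e)$ or there is a $T$-path from $d$ to $e$ for some transitive $T\sqsubseteq_{\mathcal R}R$. In the SHIQ case this definition respects inverses, because opposite pairs carry reverse links. Since the sets $\rho(d,e)$ are upward closed, the role inclusions hold. For the same reason, a transitive role $T$ relates exactly the ends of $T$-paths. So $\mathcal I$ is a model of $\mathcal R$.

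We show by induction on $C\in\mathit{cl}$ that $d\in(\lambda C)^{\mathcal I}$ iff $C\in\mathit{tp}(d)$.

- Concept names and Boolean constructors are immediate.
- For nominals, use Definition 4.2 and the fact that the types of new elements contain no nominals.
- For number restrictions, $S$ is simple, so $(d,e)\in S^{\mathcal I}$ iff $S\in\rho(d,e)$. By (2) and the induction hypothesis, $\#(d,S,\lambda C)$ is the value of $\sigma(S,C)$ at $x^d$. Now apply (I1) or (I2).
- If $\exists R.C\in\mathit{tp}(d)$, then (I3), (2) and the induction hypothesis give a witness. Conversely, let $(d,e)\in R^{\mathcal I}$ and $C\in\mathit{tp}(e)$. If $R\in\rho(d,e)$, apply (L1). Otherwise there is a $T$-path $d=d_0,\dots,d_k=e$ with $k\ge2$, where $T\sqsubseteq_{\mathcal R}R$ is transitive. By (L1), $\exists T.C\in\mathit{tp}(d_{k-1})$. Repeated use of (L2) gives $\exists T.C\in\mathit{tp}(d_1)$ and then $\exists R.C\in\mathit{tp}(d)$.

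By Definitions 4.1 and 4.2, $\mathcal I$ is a model of $\lambda KB$. □

### A.2 Upper Bounds

*Proof of Lemma 4.4.* The procedure depends on $\lambda$ only through its feasibility tests. For $\lambda\ge\Theta$, Lemma 2.2(1) shows that the runs of $\mathit{Elim}(\lambda)$ and $\mathit{Elim}(\lambda+P)$ coincide. There are $2^{\mathrm{poly}(N)}$ cores and links, so a run makes $2^{\mathrm{poly}(N)}$ tests. For $\lambda\le\Theta+P$, each test takes exponential time by Lemma 2.2(2). Both assertions now follow from Lemma 4.3. □

Consequently, spectra in SHIQ and SHOQ are ultimately periodic. Moreover:

- the spectrum is non-empty iff it contains some $\lambda<\Theta+P$;
- it misses a positive integer iff it misses one below $\Theta+P$;
- it misses infinitely many iff it misses some $\lambda$ with $\Theta\le\lambda<\Theta+P$.

In each case, $\lambda$ can be guessed and checked in exponential time. This proves the upper bounds in Theorems 4.8(2) and 4.9.

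*Proof of Theorem 4.7(2).* The claim for ALL follows from Lemma 3.1.

If $\lambda$ is in the spectrum, then so is $\lambda\Theta$. Since $\lambda\Theta\equiv\Theta\pmod P$, Lemma 4.4 shows that $\Theta$ is in the spectrum. This proves the claim for SOME.

If $\Theta+1$ is in the spectrum, then so is $\lambda(\Theta+1)$ for every $\lambda\ge1$. This number is congruent to $\lambda$ modulo $P$, so every $\lambda\ge\Theta$ is in the spectrum. Conversely, a cofinite spectrum contains $\Theta+1+kP$ for large $k$, and hence contains $\Theta+1$. This proves the claim for ALMOST-ALL.

By Lemma 4.4, the three problems are in ExpTime. On ALC knowledge bases each of them coincides with satisfiability, which is ExpTime-hard [16]. □

*Proof of Theorem 4.7(3).* There are no constraints (I4) in the SHIQ case. We claim that the relaxed version of a system is feasible iff $\mathit{ILC}_\Theta(t,W,F)$ is feasible.

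A solution of the latter, divided by $\Theta$, solves the relaxed system. Conversely, let $x$ solve the relaxed system. Choose a positive multiple $\mu$ of $\Theta$ such that $\mu x$ is integral and $\mu x_w\ge F(w)$ for all $w$ in $F$. Then $\mu x$ solves $\mathit{ILC}_\mu(t,W,F)$, and Lemma 2.2(1) gives the claim.

Hence the relaxed procedure and $\mathit{Elim}(\Theta)$ have the same run. Apply Lemma 4.3 and part (2). □

### A.3 Definable Spectra

*Proof of Lemma 4.5.* We first analyze $\mathit{Res}$. Let $d$ satisfy $\lambda\mathit{Res}$ and carry the numbers $q$ and $c$. Put $u_i=\#(d,r,U_i)$. Put $y=\#(d,r,Y)$ if $q>0$, and $y=0$ otherwise. By (R4) and (1), $y$ is finite. By (R1), $d$ has exactly one successor in $\{o\}$, and the unions in (R4) are disjoint on the successors of $d$. Thus (R2)–(R4) give

$$u_h=0,\qquad u_i=2u_{i+1}+q_iy+c_i\quad(0\le i<h),\qquad u_0=\lambda.$$

It follows that $\lambda=qy+c$.

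Conversely, let $\lambda=qy+c$ with $y\in\mathbb N$, and let $d$ be an element that carries $q$ and $c$ and has no successors yet. The numbers $u_i=\lfloor q/2^i\rfloor y+\lfloor c/2^i\rfloor$ satisfy the above equations and are at most $\lambda$. Give $d$ the successor $o$, which belongs to no concept name. Also give it the following fresh successors, each belonging to exactly one concept name:

- $y$ successors in $Y$;
- $u_i$ successors in $U_i$ and, for $i\ge1$, another $u_i$ in $U'_i$;
- $\lambda-u_i$ successors in the padding name of each concept $\mathit{Eq}(r,U_i,\cdot)$.

Then $d$ satisfies $\lambda\mathit{Res}$.

We now add the quantifiers, using a binary tree as in [8]. Take concept names $E_j$ for the bits of $\xi$, names $V_1,\dots,V_k$ for the bits of $\zeta$, and one name for each gate of $\varphi$. Let $\Phi$ be a Boolean concept stating that every gate has the correct value and that the output is true. Let $\mathit{Keep}_i$ be the conjunction of the concepts

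$$(A\to\forall r.A)\sqcap(\neg A\to\forall r.\neg A),$$

where $A$ ranges over all $E_j$ and over $V_1,\dots,V_{i-1}$. Define

$$D_k=\Phi\sqcap\mathit{Res},\qquad D_{i-1}=\exists r.V_i\sqcap\exists r.\neg V_i\sqcap\mathit{Keep}_i\sqcap\forall r.D_i,\qquad C_\varphi=D_0.$$

Suppose that an element satisfies $\lambda C_\varphi$ and carries $\xi$. For every $\zeta$, it reaches in $k$ steps an element that carries $\xi$ and $\zeta$ and satisfies $\Phi\sqcap\lambda\mathit{Res}$. The numbers $q,c$ at that element are as required.

Conversely, given a suitable $\xi$, take the full binary tree of depth $k$. Label every node with $\xi$ and with the bits of its path from the root. At the leaf $\zeta$, put suitable $q,c$ and the correct gate values, and attach successors as above. All leaves share the successor $o$. The root then satisfies $\lambda C_\varphi$.

If $\varphi$ forces $c=0$, delete the conjunct $\exists r.\{o\}$ and replace the other occurrences of $\{o\}$ by $\bot$. The same proof applies. □

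*Proof of Theorem 4.8(1).* Necessity follows from Lemma 4.4. Conversely, an ultimately periodic set is a finite union of sets $c+q\mathbb N$, where $q=0$ is allowed. Apply Lemma 4.5, with empty $\xi$ and $\zeta$, to a circuit that accepts exactly these pairs $(q,c)$. □

*Proof of Theorem 4.7(1).* Necessity follows from Lemmas 3.1 and 4.4. Conversely, let $X$ be closed under multiples and ultimately periodic, with threshold $\Theta_0$ and period $P_0$. For $g,k\ge1$, let $M_{g,k}=\{gy\mid y\ge k\}$.

Consider $s\in X$. If $s<\Theta_0$, then $s\in M_{s,1}\subseteq X$. Otherwise let $g=\gcd(s,P_0)$. Every multiple of $g$ is congruent modulo $P_0$ to a positive multiple of $s$. Hence $s\in M_{g,\lceil\Theta_0/g\rceil}\subseteq X$. Only finitely many sets $M_{g,k}$ arise in this way, and $X$ is their union.

The set $M_{g,k}$ is the spectrum of the conjunction of:

- $\forall r.(\mathit{Disj}(Y_1,\dots,Y_g)\sqcap\mathit{Disj}(A_1,\dots,A_k))$;
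- ${=}1\,r.(Y_1\sqcup\dots\sqcup Y_g)$;
- $\mathit{Eq}(r,Y_1,Y_i)$, for $2\le i\le g$;
- $\exists r.(Y_1\sqcap A_j)$, for $1\le j\le k$.

Indeed, after scaling, this concept requires $\lambda$ successors to be split into $g$ classes of a common size $y\ge k$. Any such split extends to a model by adding padding successors. Finally, $\mathit{Spec}(C\sqcup D)=\mathit{Spec}(C)\cup\mathit{Spec}(D)$ and $\mathit{Spec}(\bot)=\emptyset$. □

### A.4 Lower Bounds

For $n\ge0$, let $h=2n+6$ and $J=\{2^{h-1},\dots,2^h-1\}$. For every integer $x>1$, there are more than $x/(3\ln 2x)$ primes between $x$ and $2x$ [6]. Since $2^{2n+5}/(3(2n+6))\ge2^n$, the set $J$ contains at least $2^n$ primes. A prime in $J$ is coprime to every other member of $J$, because its double lies beyond $J$.

When a circuit input is said to range over $J$, it is given by its lower $h-1$ bits.

*Proof of the lower bound in Theorem 4.9.* Let $\xi$ be empty, let $\zeta$ range over $J$, and let $\varphi$ state that $q=\zeta$ and $c=0$. Lemma 4.5 gives an ALCQ concept of size polynomial in $n$. Its spectrum consists of the positive multiples of $\operatorname{lcm}(J)$, and $\operatorname{lcm}(J)\ge2^{2^n}$. □

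*Proof of the lower bounds in Theorem 4.8(2).* We reduce from Succinct 3SAT, which is NExpTime-complete [14, Chapter 20]. An instance is a circuit that maps each $j\in\{0,1\}^n$ to a clause of three literals over the variables $p_1,\dots,p_{2^n}$. The question is whether the conjunction $\psi$ of these clauses is satisfiable.

Give $p_i$ the code $2i$ and $\neg p_i$ the code $2i+1$. All codes are positive and less than $2^{h-1}$. Let

$$\mathit{Rem}(\lambda)=\{\lambda\bmod q\mid q\in J\}.$$

Call $\lambda\ge1$ *good* if $\mathit{Rem}(\lambda)$ contains the code of a literal of every clause and does not contain the codes of two complementary literals.

If some $\lambda$ is good, then the literals with codes in $\mathit{Rem}(\lambda)$ can be made true together, so $\psi$ is satisfiable.

Conversely, fix a satisfying assignment and distinct primes $\pi_1,\dots,\pi_{2^n}\in J$. Require $\lambda\equiv2i\pmod{\pi_i}$ if $p_i$ is true, and $\lambda\equiv2i+1\pmod{\pi_i}$ otherwise. Also require $\lambda$ to be divisible by the product of the remaining members of $J$. The moduli are pairwise coprime, so the Chinese remainder theorem gives infinitely many positive solutions. For each of them, the non-zero members of $\mathit{Rem}(\lambda)$ are exactly the codes of the true literals. So infinitely many $\lambda$ are good.

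We now define two circuits. Both require $c<q$, so that $\lambda\in c+q\mathbb N$ means $c=\lambda\bmod q$. Below, $b$ and $b'$ are bits, $j$ ranges over clauses, $i$ over indices of variables, and $m,m',m''$ over $J$.

The circuit $\varphi_1$ has empty $\xi$ and $\zeta=(b,j,i,m,m')$. It requires:

- if $b=0$, that $q\in J$ and $c$ is the code of a literal of clause $j$;
- if $b=1$, that either $q=m$ and $c\ne2i$, or $q=m'$ and $c\ne2i+1$.

These are the two conditions for being good. By Lemma 4.5, $\mathit{Spec}(C_{\varphi_1})$ is the set of good numbers.

The circuit $\varphi_2$ has $\xi=(b,j,i,m,m')$ and $\zeta=(b',m'')$. It requires:

- if $b=0$, that $q=m''$ and $c$ is not the code of a literal of clause $j$;
- if $b=1$, that $(q,c)=(m,2i)$ when $b'=0$, and $(q,c)=(m',2i+1)$ when $b'=1$.

Here $\xi$ selects either a clause that $\mathit{Rem}(\lambda)$ misses or a complementary pair that it contains. So $\mathit{Spec}(C_{\varphi_2})$ is the set of positive integers that are not good.

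Both concepts can be constructed in polynomial time. If $\psi$ is satisfiable, then $\mathit{Spec}(C_{\varphi_1})$ is non-empty and $\mathit{Spec}(C_{\varphi_2})$ misses infinitely many numbers. Otherwise the first spectrum is empty and the second contains all positive integers. This gives the three lower bounds. □

*Proof of Corollary 4.11.* Treat marked and unmarked restrictions as different members of $\mathit{cl}$. For marked ones, use $n$ in place of $\lambda n$ in (I1) and (I2). The systems still have the form required by Lemma 2.2. Hence Lemmas 4.3 and 4.4 hold with the same proofs, and the NExpTime and coNExpTime upper bounds follow as in Section A.2.

For the lower bounds, replace the conjunct $\exists r.\{o\}$ of $\mathit{Res}$ by the marked restriction ${=}1\,r.O$, where $O$ is a fresh concept name. Replace the other occurrences of $\{o\}$ by $O$. The proof of Lemma 4.5 used the nominal only to provide exactly one successor, so it remains valid. □

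### A.5 Undecidability

*Proof of Lemma 4.6.* Consider a model of $\lambda KB_{\mathcal E,\kappa}$, and let $x_i$ be the cardinality of $X_i$. All elements of $Y_i$ are $r$-successors of $o$. Hence $|Y_i|=\kappa\lambda$, $x_i=\#(o,r,X_i)\le\kappa\lambda$ and $x_0=\lambda$. The equations $x_i=1$ and $x_i+x_j=x_k$ of $\mathcal E$ hold by (1), since $o$ is its own $r$-successor and the sets $X_i$ are disjoint.

Consider an equation $x_i\cdot x_j=x_k$ and its role $s$. An element of $X_i$ has at least $\kappa\lambda$ successors in $Y_j$, so all of $Y_j$, and thus all of $X_j$, are among its $s$-successors. By (1), it has exactly $x_j$ successors in $X_k$. An element of $X_k$ has $o$ as an $s$-predecessor, so by (1) it has exactly one $s$-predecessor in $X_i$. Counting the $s$-edges from $X_i$ to $X_k$ in both ways gives $x_ix_j=x_k$.

Conversely, take a solution in $\{0,\dots,\kappa\lambda\}$ with $x_0=\lambda$. Let the domain be the disjoint union of $\{o\}$ and of sets of size $\kappa\lambda$, one for each $Y_i$ and one for each padding name. Choose $X_i\subseteq Y_i$ of size $x_i$. Connect $o$ by $r$ to itself and to all elements of all $Y_i$. For each assertion $o:\mathit{Eq}_\kappa(r,C,D)$, the sets $C$ and $D$ have a common size $v\le\kappa\lambda$. Connect $o$ to $\kappa\lambda-v$ elements of the corresponding padding set.

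For an equation $x_i\cdot x_j=x_k$, split $X_k$ into blocks of size $x_j$, one for each element of $X_i$. Its role $s$ has the following edges:

- from each element of $X_i$ to all of $Y_j$, to its own block, and to $\kappa\lambda-x_j$ elements of the padding set of the first axiom;
- to each element of $X_k$ from $o$ and from $\kappa\lambda-1$ elements of the padding set of the second axiom.

Since $Y_j$ and $X_k$ are disjoint, both scaled axioms hold. We obtain a model of $\lambda KB_{\mathcal E,\kappa}$. □

*Proof of Theorem 4.10.* A finite system of equations between non-zero polynomials with coefficients in $\mathbb N$ can be brought into the form required for $\mathcal E$. To do so, build its terms from the unknowns and $1$ by addition and multiplication, and introduce an unknown for each subterm. Multiplication by an unknown of value 1 expresses equality and provides copies that make the indices different. The values of all new unknowns are values of subterms.

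Applying this to $x_0=y\cdot y$ with $\kappa=1$ gives, by Lemma 4.6, the set of positive squares as a spectrum.

It is undecidable whether an equation $f=g$, with non-zero $f,g\in\mathbb N[y_1,\dots,y_k]$, has a solution in $\mathbb N$ [11]. Translate this equation, in which $x_0$ does not occur, and take $\kappa=1$. The spectrum is empty if there is no solution, and contains all sufficiently large $\lambda$ otherwise. So SOME and ALMOST-ALL are undecidable.

For ALL, we make every $\lambda$ encode a candidate solution. Let $\delta\ge1$ bound the degrees of $f$ and $g$, and choose $t$ with $2^t\ge2\delta$. Write $m_0$ for $x_0$, and consider the equations

$$m_{i-1}=m_i^2+z_i,\qquad z_i+z'_i=2m_i\qquad(1\le i\le t+k), \tag{3}$$

$$f^2+g^2=2fg+1+v, \tag{4}$$

where $f$ and $g$ are evaluated at $\bar z=(z_{t+1},\dots,z_{t+k})$.

For every value $\lambda\ge1$ of $m_0$, the equations (3) have exactly one solution in $\mathbb N$, given by $m_i=\lfloor\sqrt{m_{i-1}}\rfloor$. Every $\bar z\in\mathbb N^k$ arises from some $\lambda$: choose $m_{t+k}$ greater than all entries of $\bar z$, put $z_1=\dots=z_t=0$, and compute the $m_i$ backwards. Equation (4) has a solution $v\in\mathbb N$ iff $f(\bar z)\ne g(\bar z)$.

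It remains to bound the values. Every subterm of (3) has value at most $2\lambda$. The entries of $\bar z$ are at most $2\lambda^{1/2^t}$. A subterm of (4) without $v$ is a polynomial of degree at most $2\delta\le2^t$ in these entries. Its value is therefore at most $2^{2\delta}\lambda$ times the sum of its coefficients. In a solution, a subterm with $v$ has value at most $f^2+g^2$. Hence we can compute a $\kappa$, independent of $\lambda$, such that all values are at most $\kappa\lambda$.

Translate (3) and (4), and apply Lemma 4.6 with this $\kappa$. The spectrum consists of those $\lambda$ whose tuple $\bar z$ does not solve $f=g$. It contains all positive integers iff $f=g$ has no solution. So ALL is undecidable. □
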